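\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage[round,authoryear]{natbib}
\usepackage{sectsty}
\sectionfont{\fontsize{14}{14}\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}

\newtheorem{prop}{{\sc Proposition}}
\newtheorem{cor}{{\sc Corollary}}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{defn}{{\sc Definition}}
\newenvironment{proof}{\noindent {\sl Proof\/}:\enspace}{\hfill $\blacksquare$ \vspace{12pt}}

\begin{document}

\title{{\bf {\Large Locally robust incentive compatibility in random assignment: \\
a counterexample and a short proof of the corrected theorem}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of \citet{DM22} that a random assignment mechanism is strategy-proof if and only if it satisfies elementary monotonicity and is ordinally Bayesian incentive compatible (OBIC) for all i.i.d.\ priors near a given one. As stated, the theorem is false for every number $n \ge 3$ of agents. We give one short, self-contained proof of two corrected versions. With i.i.d.\ priors, the equivalence holds after each agent's shares are averaged over rearrangements of the other agents' reports; in particular, it holds as stated for anonymous mechanisms. If the nearby priors are independent but need not be identical, it holds for all mechanisms. We also show that the accompanying impossibility result fails for four agents: some ordinally efficient mechanism satisfies equal treatment of equals and is OBIC for every i.i.d.\ prior.
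\end{abstract}

\section{Introduction}

This paper looks for an elementary route from robust Bayesian incentives to dominant strategy incentives in the random assignment model. A mechanism is {\em ordinally Bayesian incentive compatible} (OBIC) if an agent's expected shares from telling the truth stochastically dominate her expected shares from any lie. It is {\em locally robust OBIC} (LROBIC) if this holds for all independent and identically distributed (i.i.d.) priors near a given one. The main theorem of \citet[Theorem 2]{DM22} asserts that LROBIC and {\em elementary monotonicity} are together equivalent to strategy-proofness.\footnote{We follow the definitions and numbering of the arXiv version dated May 18, 2021. The abstract of the journal version makes the same claims. Their Theorem 1, on the uniform prior, is not affected by anything here.}

We have two main results. First, that assertion cannot be proved at its stated strength, because it is false. For every $n \ge 3$, Theorem \ref{theo:counter} gives a manipulable mechanism which satisfies elementary monotonicity and is OBIC for {\em every} i.i.d.\ prior. The reason is that an i.i.d.\ prior does not distinguish between rearrangements of the other agents' reports. It only constrains the average of an agent's shares over these rearrangements, which we call the {\em symmetrization} of the mechanism.

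Second, this is the only obstruction. Theorem \ref{theo:main} shows that the equivalence is true when elementary monotonicity and strategy-proofness refer to the symmetrization. Hence, the original statement is true for anonymous mechanisms. It is also true for all mechanisms if robustness covers nearby independent priors which differ across agents.

A single proof gives both versions. It subtracts two incentive equalities, differentiates with respect to the prior, and sorts a false report into the true one. Like the argument of Dasgupta and Mishra, it treats an expected share as a polynomial in the prior and uses monotonicity last. Their argument, however, rests on three further results: a decomposition of OBIC into three axioms (stated without proof), the theorem that a non-zero polynomial vanishes only on a null set, and the decomposition of strategy-proofness in \citet{MS21}. The last of these in turn invokes \citet{Ca12}. Our proof needs none of them, and cites no other result.

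Finally, Dasgupta and Mishra deduce that, for $n \ge 4$, LROBIC is incompatible with ordinal efficiency and equal treatment of equals. Proposition \ref{prop:four} shows that this is false for $n=4$. We do not settle it for $n \ge 5$.

\subsection{Related literature}

OBIC is due to \citet{dAP88}. \citet{MS04} and \citet{Mi16} study it for deterministic voting rules, and the latter connects it to strategy-proofness through elementary monotonicity and generic priors. For random rules, \citet{KR23} show that, under lower contour monotonicity and for almost all profiles of priors, local OBIC implies local dominant strategy incentive compatibility. The version of our theorem with non-identical priors is close to this result. It is also what the argument of \citet{DM22} yields once each agent is given her own distribution, so for that version we claim only the simplification.

The ingredients of our proof have precedents. Analyzing a random rule through swaps of adjacent alternatives goes back to \citet{Gi77}, and the sorting argument in our Step 3 is the standard one from that line of work; see also \citet{Ca12}. \citet{Mc11} shows that if an {\em anonymous} voting rule is incentive compatible for {\em all} i.i.d.\ beliefs, then a swap affects only the two alternatives swapped; see \citet[Lemma 10]{LLP15}. Our Steps 1 and 2 give a local form of this fact and show what remains of it without anonymity. The differentiation in Step 2 is polarization. That i.i.d.\ expectations determine exactly the symmetric part of a function is classical in statistics \citep{Ha46}.

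\citet{BM01} prove that, with at least four agents, no strategy-proof mechanism is ordinally efficient and treats equals equally. Our four-agent mechanism uses a queue in which only one agent's position is random. The efficiency of such ``free-agent'' mixtures is due to \citet{HP22}; we include a proof of the case we need. We are not aware of an earlier counterexample to either claim of Dasgupta and Mishra.

\section{Model}

{\bf Assignments.} Let $N=\{1,\ldots,n\}$ be the agents and $A$ a set of $n$ objects, where $n \ge 2$. An {\bf assignment} is a non-negative matrix $L=(L_{ia})_{i \in N, a \in A}$ whose rows and columns sum to one. Row $L_i$ is the {\bf share vector} of agent $i$. The share of a set of objects is the sum of the shares of its members.

{\bf Preferences.} Let $\mathcal{P}$ be the set of strict orderings of $A$. A {\bf top set} of $P_i \in \mathcal{P}$ consists of its $k$ best objects, for some $k \in \{0,\ldots,n\}$. For share vectors $\pi$ and $\pi'$, we write $\pi \succeq_{P_i} \pi'$ if every top set of $P_i$ has at least as large a share in $\pi$ as in $\pi'$. This is first-order stochastic dominance, and it is transitive. If $a$ is immediately above $b$ in $P_i$, exchanging them gives the {\bf $(a,b)$-swap} of $P_i$.

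{\bf Priors.} An {\bf independent prior} is a list $(\mu_j)_{j \in N}$ of probability distributions on $\mathcal{P}$, from which the agents' preferences are drawn independently. If all of them equal $\mu$, we speak of the {\bf i.i.d.\ prior} $\mu$. Full support is not assumed. We write $B_\epsilon(\mu)$ for the set of distributions which differ from $\mu$ by less than $\epsilon$ in every coordinate.

\section{Incentive compatibility and local robustness}

A {\bf mechanism} $Q$ chooses an assignment $Q(\mathbf{P})$ at every profile $\mathbf{P}=(P_i,P_{-i}) \in \mathcal{P}^n$. Given an independent prior, the {\bf interim share vector} of agent $i$ from reporting $P_i$ is
\begin{align*}
q_i(P_i) = \sum_{P_{-i}} Q_i(P_i,P_{-i}) \prod_{j \ne i}\mu_j(P_j).
\end{align*}

\begin{defn}
$Q$ is {\bf strategy-proof} if $Q_i(P_i,P_{-i}) \succeq_{P_i} Q_i(P'_i,P_{-i})$ for all $i,P_i,P'_i,P_{-i}$. It is {\bf OBIC} for a prior if $q_i(P_i) \succeq_{P_i} q_i(P'_i)$ for all $i,P_i,P'_i$.
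\end{defn}

\begin{defn}
$Q$ satisfies {\bf elementary monotonicity} if, for all $i$ and $P_{-i}$, whenever $P'_i$ is the $(a,b)$-swap of $P_i$,
\begin{align*}
Q_{ib}(P'_i,P_{-i}) \ge Q_{ib}(P_i,P_{-i}) \qquad \textrm{and} \qquad Q_{ia}(P'_i,P_{-i}) \le Q_{ia}(P_i,P_{-i}).
\end{align*}
\end{defn}

\begin{defn}
$Q$ is {\bf LROBIC} at $\mu$ if, for some $\epsilon>0$, it is OBIC for every i.i.d.\ prior $\mu' \in B_\epsilon(\mu)$. It is {\bf strongly LROBIC} at $(\mu_j)_{j \in N}$ if, for some $\epsilon>0$, it is OBIC for every independent prior $(\mu'_j)_{j \in N}$ with $\mu'_j \in B_\epsilon(\mu_j)$ for all $j$.
\end{defn}

The first notion is the one in \citet{DM22}. For a permutation $\sigma$ of $N \setminus \{i\}$, let $P^\sigma_{-i}=(P_{\sigma(j)})_{j \ne i}$.

\begin{defn}
The {\bf symmetrization} $\bar{Q}$ of $Q$ is given, for each agent $i$, by
\begin{align*}
\bar{Q}_i(P_i,P_{-i}) = \frac{1}{(n-1)!}\sum_\sigma Q_i(P_i,P^\sigma_{-i}).
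\end{align*}
\end{defn}

The share vectors $\bar{Q}_i(\mathbf{P})$ need not form an assignment. The definitions above involve one agent's shares at a time, so they still apply to $\bar{Q}$. An i.i.d.\ prior gives $P_{-i}$ and $P^\sigma_{-i}$ the same probability, so $Q$ and $\bar{Q}$ have the same interim share vectors under it. Since averaging preserves $\succeq_{P_i}$,
\begin{equation}\label{eq:easy}
\bar{Q} \textrm{ is strategy-proof} \quad \Longrightarrow \quad Q \textrm{ is OBIC for every i.i.d.\ prior.}
\end{equation}

\subsection{A motivating example}

Let $n=3$ and $A=\{a,b,c\}$. Agents $1$ and $2$ take their best available objects in turn, and agent $3$ gets what is left. Agent $1$ goes first if agent $3$ ranks $a$ above $b$, and agent $2$ goes first otherwise. Agents $1$ and $2$ never gain by lying. Under an i.i.d.\ prior, the leftover object has the same distribution whoever goes first. So the mechanism is OBIC for every i.i.d.\ prior.

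Now let agents $1$ and $2$ report $abc$ and $acb$, listed from best to worst. Agent $3$ gets $b$ by reporting $abc$, and $c$ by reporting $bac$. Thus, an $(a,b)$-swap changes her share of $c$. This contradicts Lemma 1 of \citet{DM22}. The proof of that lemma finds a polynomial in $\mu$ which vanishes identically, and infers that the term belonging to each $P_{-i}$ vanishes. But all rearrangements of $P_{-i}$ have the same monomial $\prod_{j \ne i}\mu(P_j)$, and their terms can cancel.

This mechanism violates elementary monotonicity. We show next that imposing it does not help.

\section{Identical priors and a counterexample}

A mechanism satisfies {\bf equal treatment of equals} if agents with the same report always get the same share vector.

\begin{theorem}\label{theo:counter}
For every $n \ge 3$, there is a mechanism which is OBIC for every i.i.d.\ prior and satisfies elementary monotonicity and equal treatment of equals, but is not strategy-proof.
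\end{theorem}

\begin{proof}
Label the preferences with distinct numbers $\nu(P)$, and let $h(\mathbf{P}) \in \{-1,0,1\}$ be the sign of $\prod_{j<k}\big(\nu(P_k)-\nu(P_j)\big)$. It is zero exactly when two reports coincide, and it changes sign when two reports are exchanged. Fix distinct objects $x$ and $y$. Let $M_{1x}=M_{2y}=1$, $M_{1y}=M_{2x}=-1$, and $M_{ia}=0$ otherwise. Writing $r_j(a)$ for the rank of $a$ in $P_j$, with rank $1$ the best, define
\begin{align*}
Q_{ia}(\mathbf{P}) = \frac{1}{n} + \frac{1}{n^3}\Big[\sum_{j \in N}\big(r_j(a)-r_i(a)\big) + h(\mathbf{P})M_{ia}\Big].
\end{align*}
The bracket sums to zero over $a$ and over $i$, and its absolute value is at most $(n-1)^2+1 \le n^2$. So $Q(\mathbf{P})$ is an assignment. If two agents have the same report, then $h(\mathbf{P})=0$ and their rows agree.

An $(a,b)$-swap by agent $i$ raises the sum in the bracket by $n-1 \ge 2$ for $b$, and lowers it by $n-1$ for $a$. The other term changes by at most $2$. So $Q$ satisfies elementary monotonicity.

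Each agent faces at least two others, so symmetrization removes the term containing $h$ and leaves the rest unchanged. Hence, $\bar{Q}_{ia}$ equals $-(n-1)r_i(a)/n^3$ plus a quantity which does not depend on $i$'s report. Truth-telling minimizes the sum of reported ranks over every true top set. So $\bar{Q}$ is strategy-proof, and $Q$ is OBIC for every i.i.d.\ prior by (\ref{eq:easy}).

Finally, take a profile of distinct preferences in which $P_1$ and $P_2$ both rank $x$ first; one exists since $n \ge 3$. Exchanging $P_1$ and $P_2$ if necessary, assume $h(\mathbf{P})=-1$. If agent $1$ reports $P_2$ instead of $P_1$, no rank of $x$ changes, while $h$ becomes $0$. Her share of her best object rises by $1/n^3$. So $Q$ is not strategy-proof.
\end{proof}

\section{Local robustness and strategy-proofness}

We now state the corrected theorem.

\begin{theorem}\label{theo:main}
Let $Q$ be a mechanism, $\mu$ an i.i.d.\ prior, and $(\mu_j)_{j \in N}$ an independent prior.
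\begin{enumerate}
\item[(i)] $Q$ is LROBIC at $\mu$ and $\bar{Q}$ satisfies elementary monotonicity if and only if $\bar{Q}$ is strategy-proof.
\item[(ii)] $Q$ is strongly LROBIC at $(\mu_j)_{j \in N}$ and satisfies elementary monotonicity if and only if $Q$ is strategy-proof.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $R=\bar{Q}$ in case (i) and $R=Q$ in case (ii), and fix an agent $i$. We first derive strategy-proofness of $R$. \\

\noindent {\sc Step 1: subtract.} Let $P'_i$ be the $(a,b)$-swap of $P_i$, and let $c \notin \{a,b\}$. By OBIC, applied in both directions, a top set common to $P_i$ and $P'_i$ has the same interim share under the two reports. The objects above $c$ form such a set, and so do these objects together with $c$. Subtracting, the interim share of $c$ is the same under the two reports. With $f(T_{-i}) = Q_{ic}(P'_i,T_{-i})-Q_{ic}(P_i,T_{-i})$, this says that
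\begin{equation}\label{eq:zero}
\sum_{T_{-i} \in \mathcal{P}^{n-1}} f(T_{-i}) \prod_{j \ne i} w_j(T_j) = 0
\end{equation}
for every prior $(w_j)$ for which $Q$ is OBIC. \\

\noindent {\sc Step 2: differentiate.} Equation (\ref{eq:zero}) survives rescaling of the $w_j$. The strictly positive vectors whose normalization lies in a given ball $B_\epsilon(\cdot)$ form a non-empty open subset of $\mathbb{R}^{\mathcal{P}}$. So (\ref{eq:zero}) holds on a non-empty open set: of lists $(w_j)_{j \ne i}$ in case (ii), and of vectors $w$, with every $w_j=w$, in case (i).

Fix $P_{-i}$, and for each $j \ne i$ in turn differentiate with respect to $w_j(P_j)$. In case (ii), this leaves $f(P_{-i})=0$. In case (i), the product rule matches the $n-1$ derivatives with the $n-1$ linear factors in all possible ways, which leaves $\sum_\sigma f(P^\sigma_{-i})=0$. In both cases,
\begin{equation}\label{eq:inv}
R_{ic}(P'_i,P_{-i}) = R_{ic}(P_i,P_{-i}) \qquad \forall~c \notin \{a,b\}.
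\end{equation}

\noindent {\sc Step 3: sort.} Keep $P_{-i}$ fixed. By (\ref{eq:inv}) and elementary monotonicity, the only effect of an $(a,b)$-swap on $R_i$ is to move a non-negative amount from $a$ to $b$. Any false report has some $a$ immediately above some $b$ which the agent truly prefers to $a$. Swapping them weakly raises the share of every true top set, and reduces the number of wrongly ordered pairs by one. Repeating this leads to the true preference. So $R$ is strategy-proof. \\

Conversely, let $R$ be strategy-proof. Then $Q$ is OBIC for every prior of the relevant kind, by (\ref{eq:easy}) in case (i) and by averaging in case (ii). Let $P'_i$ be the $(a,b)$-swap of $P_i$, and let $U$ be the set of objects above both $a$ and $b$. It is a top set of both preferences, so its share in $R_i$ is the same under the two reports. Since $U \cup \{b\}$ is a top set of $P'_i$ and $U \cup \{a\}$ is a top set of $P_i$, the two inequalities of elementary monotonicity follow.
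\end{proof}

A mechanism is {\bf anonymous} if permuting the agents' reports permutes their share vectors in the same way.

\begin{cor}\label{cor:anon}
If $Q$ is LROBIC and satisfies elementary monotonicity, then $\bar{Q}$ is strategy-proof and $Q$ is OBIC for every i.i.d.\ prior. If $Q$ is anonymous, or if $n=2$, then these two properties of $Q$ are together equivalent to strategy-proofness of $Q$.
\end{cor}

\begin{proof}
Elementary monotonicity passes from $Q$ to $\bar{Q}$ by averaging, so the first claim follows from Theorem \ref{theo:main}(i) and (\ref{eq:easy}). If $Q$ is anonymous or $n=2$, then $\bar{Q}=Q$, and the second claim is Theorem \ref{theo:main}(i).
\end{proof}

The probabilistic serial mechanism is anonymous, so the conclusion that \citet{DM22} draw about it stands.

\subsection{Ordinal efficiency and LROBIC}

\begin{defn}
$Q$ is {\bf ordinally efficient} if, at every profile $\mathbf{P}$, the only assignment $L$ with $L_i \succeq_{P_i} Q_i(\mathbf{P})$ for all $i$ is $Q(\mathbf{P})$ itself.
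\end{defn}

\citet[Theorem 1]{MS17} show that, for $n \ge 4$, no ordinally efficient mechanism satisfying equal treatment of equals has property (\ref{eq:inv}) for all agents, profiles, and swaps. Steps 1 and 2 did not use monotonicity. Given their result, the impossibility in Corollary 2 of \citet{DM22} therefore holds for strongly LROBIC mechanisms and for anonymous LROBIC mechanisms. Without such a change, it fails.

\begin{prop}\label{prop:four}
For $n=4$, there is an ordinally efficient mechanism which satisfies equal treatment of equals and is OBIC for every i.i.d.\ prior.
\end{prop}

\begin{proof}
Identify $N$ with the group $\mathbb{Z}_2 \times \mathbb{Z}_2=\{0,\alpha,\beta,\gamma\}$. Among the preferences appearing in $\mathbf{P}$, let $F$ be the least frequent, with ties broken by a fixed ordering of $\mathcal{P}$. Choose an agent $j$ who reports $F$, and set
\begin{align*}
W(\mathbf{P}) = (P_{j+\alpha},P_{j+\beta},P_{j+\gamma}).
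\end{align*}
This list does not depend on the choice of $j$. Indeed, if distinct agents $j$ and $j+g$ both report $F$, then the other two agents also have a common report, so translation by $g$ leaves the profile unchanged.

Insert $F$ into $W(\mathbf{P})$ at one of the four positions, uniformly at random. Let the entries of the resulting queue take their best available objects in turn. For each reported preference $T$, divide the expected shares taken by the entries equal to $T$ equally among the agents who report $T$. This defines a mechanism $Q$ satisfying equal treatment of equals. \\

\noindent {\sc Step 1: incentives.} Fix $\mathbf{P}$, and let $\mathbf{X}$ be a uniformly random rearrangement of its four reports. The preference $F$ is the same for all rearrangements. Translations of $N$ preserve both $W(\mathbf{X})$ and the distribution of $\mathbf{X}$. Hence, for any list $v$ and preference $T$, the probability $\Pr(W(\mathbf{X})=v,\ X_i=T)$ does not depend on $i$. Its sum over $i$ is $m_T\Pr(W(\mathbf{X})=v)$, where $m_T$ is the number of reports equal to $T$. Since $\Pr(X_i=T)=m_T/4$, it follows that $W(\mathbf{X})$ is independent of $X_i$, for each $i$.

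Conditioning on $X_0=F$ shows that $W(\mathbf{X})$ is a uniformly random ordering of the three reports left after removing one copy of $F$. By independence, this remains true conditional on $X_i=P_i$. The queue is then a uniformly random ordering of all four reports. Therefore,
\begin{align*}
\bar{Q}_i(\mathbf{P}) = \mathbb{E}\big[Q_i(\mathbf{X}) \mid X_i=P_i\big]
\end{align*}
is the share vector of $i$ under the random priority mechanism, in which the agents choose in a uniformly random order. (That mechanism treats equals equally, so the equal division changes nothing.) No agent gains by lying in any fixed order, so $\bar{Q}$ is strategy-proof. Now apply (\ref{eq:easy}). \\

\noindent {\sc Step 2: efficiency.} Fix $\mathbf{P}$. Let $o_1,\ldots,o_4$ be the objects in the order in which they are taken when $F$ is inserted last. We claim that, wherever $F$ is inserted, an entry which takes $o_\ell$ prefers it to every object with a larger index.

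The inserted entry and those ahead of it each choose from a set of the form $\{o_k,\ldots,o_4\}$, so the claim holds for them. If the $k$-th entry of $W(\mathbf{P})$ is behind the inserted entry, then by induction it faces $\{o_k,\ldots,o_4\}$ with one object missing. It takes $o_k$, its best object in that set, if $o_k$ is available. Otherwise, it takes its best object in $\{o_{k+1},\ldots,o_4\}$. Either way the claim holds, and what remains is $\{o_{k+1},\ldots,o_4\}$ with one object missing.

Thus, if $Q_{io_\ell}(\mathbf{P})>0$, every object which $i$ prefers to $o_\ell$ has a smaller index. Let $L$ be an assignment with $L_i \succeq_{P_i} Q_i(\mathbf{P})$ for all $i$, and suppose that it agrees with $Q(\mathbf{P})$ on $o_1,\ldots,o_{\ell-1}$. Then $L_{io_\ell} \ge Q_{io_\ell}(\mathbf{P})$ for every $i$: this is trivial if the right side is zero, and otherwise follows from the top set of $P_i$ ending at $o_\ell$. Both columns sum to one, so they are equal. By induction on $\ell$, we get $L=Q(\mathbf{P})$.
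\end{proof}

We do not know whether such a mechanism exists for $n \ge 5$.

\end{document}
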